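\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Worst-Case Amplification of Damped Prioritized Linearization for Systems Having Well-Conditioned Input Gain Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much the damping in the canonical prioritized linearizer of An, Lee, and Park can increase the control input.
Damping never increases the norm of an ordinary pseudoinverse, but under task priority it can do so by a factor exponential in the number $k$ of tasks.
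First, we consider input gain matrices of full row rank with condition number at most $\chi>1$.
The worst-case factor over these matrices and all damping terms is $\gamma(\chi)^k$, up to constants depending only on $\chi$.
The base $\gamma(\chi)$ is an explicit infinite product that exceeds one for every $\chi>1$ and is asymptotic to $\sqrt{\chi}/2$.
Exponential growth persists when all tasks share one damping constant.
Next, for plants with relative degree one, no internal dynamics, and a normalized linear bound on the drift, we find the sharp threshold $1/(\chi+1)$ for the residual left at each priority level.
Below it, a feedback gain independent of $k$ stabilizes every such plant.
Above it, there are linear plants whose highest-priority output can diverge unless some feedback gain is exponentially large in $k$.
Finally, we give a prioritized linearizer whose gain is bounded independently of $k$, which shows that priority alone does not force the amplification.
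\end{abstract}

\section{Introduction}

Damping is the standard way to keep a linearizing input bounded near a singularity of the input gain matrix $J$ \cite{Nakamura1986,Wampler1986}.
For a single task, its effect is fully described by the singular values: the damped input is never larger than the undamped one, and the residual is never larger than the command.
For several tasks with priority, the usual procedure is to solve one damped least-squares problem at each level, after subtracting the effect of the preceding levels \cite{Siciliano1991,Baerlocher2004}.
An, Lee, and Park \cite{ALP} (see also \cite{ALP2025}) built a theory of prioritized input-output linearization with this procedure as its canonical case.
They proved ultimate boundedness of the tracking errors under assumptions that include a sufficiently small residual matrix for the nonsingular higher-priority tasks.

In this article, we study how far this smallness requirement can be relaxed.
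One would hope that it is enough for $J$ to be well conditioned and for each level to be moderately damped.
We show that this is false by an exponential margin.
For $k$ tasks and a full row rank $J$ with condition number at most $\chi>1$, the worst-case ratio between the norms of the damped and undamped linearizers has the exact order $\gamma(\chi)^k$, where
\begin{equation}\label{eq:gamma}
    \gamma(\chi) = \frac{\sqrt{\chi}}{2}\prod_{n=1}^\infty\left(\frac{1+\chi^{2-4n}}{1+\chi^{-4n}}\right)^2 > 1.
\end{equation}
For instance, $\gamma(2)\approx1.003$, $\gamma(10)\approx1.61$, and $\gamma(100)\approx5.00$.
The same order holds for the residual matrix.
The main step of the proof converts the worst choice of damping into a resolvent problem on an annulus, and converts extremal matrices back without loss in the condition number.

It is known that long hierarchies are difficult to handle.
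An and Lee \cite{AnLee} gave sufficient feedback gains recursively from bounds on the couplings between tasks, and discussed the resulting limit on the number of tasks in discrete time.
The estimates of \cite{ALP} likewise take bounds on the residual blocks as data.
These are sufficient conditions, and they leave open how large the couplings created by damping can be.
It is also classical that a triangular matrix with moderate entries can have an exponentially large inverse \cite{Kahan1966}.
There, however, the matrix itself is ill conditioned, whereas here the undamped inverse is harmless.
The closest mathematical work is that of Szehr and Zarouf \cite{SzehrZarouf}, who found sharp resolvent bounds for contractions by means of model matrices.
We need to bound the inverse as well, so we adapt their approach to an annulus, using weighted shifts as in Shields \cite{Shields1974} and an inequality of Crouzeix and Greenbaum \cite{CG}.
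To our knowledge, neither the amplification at a fixed condition number nor its rate has been reported before.

Section~\ref{sec:problem} formulates the problem and gives an elementary example.
Section~\ref{sec:rate} establishes the exact rate and then treats common damping constants and damping schedules.
Section~\ref{sec:tracking} derives a sharp threshold for the closed loop.
Section~\ref{sec:remedy} shows that another objective function, within the framework of \cite{ALP}, removes the amplification.
Proofs of the lemmas are collected in the appendices.

\subsection{Notations}

Matrices are real, and $\|\cdot\|$ is the Euclidean or spectral norm.
We write $M^+$ for the Moore--Penrose pseudoinverse and, if $M$ has full row rank, $\cond(M)=\|M\|\|M^+\|$.
The damped pseudoinverse is $M^{+(\mu)}=M^T(MM^T+\mu^2I)^{-1}$ for $0<\mu<\infty$, with $M^{+(0)}=M^+$ and $M^{+(\infty)}=0$.
The principal submatrix on an index set $S$ is $M_{SS}$.
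The subscript $1:i$ means stacking the first $i$ blocks, except for the inputs $u_j$ and the projectors $P_j$, where it means summing them.
For $R>1$, let $\mathbb{A}_R=\{z\in\mathbb{C}:1/R<|z|<R\}$.
Its Green function $\mathcal{G}_R(\cdot,s)$ is positive in $\mathbb{A}_R$ and zero on the boundary, and $\mathcal{G}_R(z,s)+\log|z-s|$ is harmonic in $\mathbb{A}_R$.

\section{Canonical Prioritized Linearizer and Amplification Problem}
\label{sec:problem}

We first recall the setting of \cite{ALP}.
There are $k$ task variables $y_i\in\mathbb{R}^{p_i}$, with $y_1$ of the highest priority, and $p=p_1+\cdots+p_k$.
These variables and their derivatives form a vector $\xi$ that satisfies
\[
    \dot\xi = A\xi+B\big(\kappa(x)+J(x)u\big),\qquad J=\mathrm{col}(J_1,\dots,J_k)\in\mathbb{R}^{p\times m},
\]
where $(A,B)$ represents chains of integrators.
At each $x$, orthogonalizing the rows gives $J=LQ$.
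Here $Q=\mathrm{col}(Q_1,\dots,Q_k)$ has orthonormal rows, $L=[L_{ij}]$ is block lower triangular, and each $L_{ii}$ has full column rank \cite[Lemma 2.5]{ALP}.
Products through empty blocks are understood to be zero.
Let $P_i=Q_i^TQ_i$, $L_{\rm D}=\diag(L_{11},\dots,L_{kk})$, and $L_{\rm L}=L-L_{\rm D}$.

Given a command $v$ and damping terms $\lambda\in[0,\infty]^k$, the \emph{canonical prioritized linearizer} is $u=u_1+\cdots+u_k$ with
\begin{equation}\label{eq:recursion}
    u_i=Q_i^TL_{ii}^{+(\lambda_i)}(v_i-\kappa_i-J_iu_{1:i-1}).
\end{equation}
We set the free input in the null space of $J$ to zero throughout.
By \cite[Lemma 3.1]{ALP}, we have $u=J^{\oplus(\lambda)}(v-\kappa)$ and $v-\kappa-Ju=E(v-\kappa)$, where
\begin{equation}\label{eq:closed}
    J^{\oplus(\lambda)}=Q^T\Theta(I+L_{\rm L}\Theta)^{-1},\qquad
    \Theta=\diag\big(L_{ii}^{+(\lambda_i)}\big),\qquad
    E=I-JJ^{\oplus(\lambda)}.
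\end{equation}
The block lower triangular matrix $E=[E_{ij}]$ is the \emph{residual matrix}.
If $J$ has full row rank and $\lambda=0$, then $J^{\oplus(\lambda)}=J^+$ and $E=0$.

\medskip
{\bf Amplification Problem}: \textit{For given $\chi>1$, task dimensions $p_1,\dots,p_k\ge1$, and $m\ge p$, determine
\[
    \mathcal{A}(\chi)=\sup\frac{\|J^{\oplus(\lambda)}\|}{\|J^+\|}
    \qquad\text{and}\qquad
    \mathcal{E}(\chi)=\sup\|E\|,
\]
where the suprema run over all $\lambda\in[0,\infty]^k$ and all full row rank $J$ with $\cond(J)\le\chi$.}
\medskip

Both quantities equal one when $k=1$.
Since \eqref{eq:recursion} does not involve later tasks, the problem also covers the nonsingular leading part $J_{1:i_0}$ of a singular $J$.
This is the part whose residual is required to be small in \cite[Theorem 4.14]{ALP}.

\subsection{Damping as a Diagonal Perturbation}
\label{subsec:diagonal}

Let $J$ have full row rank, so that every $L_{ii}$ is invertible.
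Take singular value decompositions $L_{ii}=U_iS_iV_i^T$, and replace $J_i$, $Q_i$, and $L_{ij}$ by $U_i^TJ_i$, $V_i^TQ_i$, and $U_i^TL_{ij}V_j$.
This is an orthogonal change of coordinates within each task.
It preserves the singular values of $J$ and $J^{\oplus(\lambda)}$, and it conjugates $E$ by a block diagonal orthogonal matrix.
For estimates at a fixed $x$, we may therefore assume that
\begin{equation}\label{eq:normalization}
    L_{\rm D}=\diag(s_1,\dots,s_p),\qquad \|J^+\|^{-1}\le s_j\le\|J\|.
\end{equation}
The bounds hold because $s_j$ and $1/s_j$ are entries of $L$ and $L^{-1}$.

Let $i(j)$ be the task that contains row $j$.
Then $\Theta=\diag(t_1,\dots,t_p)$ with $t_j=s_j/(s_j^2+\lambda_{i(j)}^2)\in[0,1/s_j]$.
If all $\lambda_i$ are finite, then \eqref{eq:closed} becomes
\begin{equation}\label{eq:LD}
    J^{\oplus(\lambda)}=Q^T(L+D)^{-1},\qquad E=D(L+D)^{-1},\qquad
    D=\diag(d_j),\quad d_j=\frac{\lambda_{i(j)}^2}{s_j}.
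\end{equation}
In particular, the blocks $E_{ii}$ are diagonal with entries $d_j/(s_j+d_j)$.

\subsection{An Elementary Example}
\label{subsec:example}

Enlarging a positive diagonal as in \eqref{eq:LD} can destroy the cancellations that keep $L^{-1}$ small.
To see this, let $k\ge2$, $p_i=2$, $s>1$, and $h>0$, and define
\[
    J=\begin{bmatrix}\Delta&&&\\N&\Delta&&\\&\ddots&\ddots&\\&&N&\Delta\end{bmatrix},\qquad
    \Delta=\begin{bmatrix}s&0\\0&1/s\end{bmatrix},\qquad
    N=h\begin{bmatrix}s&-1\\1&-1/s\end{bmatrix}.
\]
The matrix $N$ has rank one, and direct computation gives
\[
    N\Delta^{-1}N=0,\qquad N^2=h(s-1/s)N,\qquad \|N\|=\|\Delta^{-1}N\Delta^{-1}\|=h(s+1/s).
\]
By the first identity, $J^{-1}$ is block bidiagonal with blocks $\Delta^{-1}$ and $-\Delta^{-1}N\Delta^{-1}$.
Thus $\|J\|$ and $\|J^{-1}\|$ are at most $s+h(s+1/s)$ for every $k$.

Now let $\lambda_i=1$ for all $i$.
The diagonal blocks of $L+D$ equal $(s+1/s)I$, so the $(k,1)$ block of its inverse is $(-N)^{k-1}/(s+1/s)^k$.
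Hence
\begin{equation}\label{eq:example}
    \|J^{\oplus(\lambda)}\|\ge\frac{h}{s+1/s}\left(h\,\frac{s-1/s}{s+1/s}\right)^{k-2}.
\end{equation}
For $s=2$, $h=5$, and ten tasks, the undamped gain is at most $14.5$, while the damped gain is at least $2\cdot3^8=13122$.

\section{Exact Rate of Amplification}
\label{sec:rate}

The example needs a large condition number.
In this section, we show that every $\chi>1$ permits exponential growth, and we find the largest possible base.

\subsection{Resolvent Bounds on an Annulus}

We use the following inequality of Crouzeix and Greenbaum \cite[\S5]{CG}.
If $R>1$, $\|T\|\le R$, $\|T^{-1}\|\le R$, and $f$ is analytic in a neighborhood of the closure of $\mathbb{A}_R$, then
\begin{equation}\label{eq:CG}
    \|f(T)\|\le(1+\sqrt2)\sup_{z\in\mathbb{A}_R}|f(z)|.
\end{equation}

\begin{lemma}\label{lem:resolvent}
Let $R>1$, $s,d\in(1/R,R)$, and $\beta=\exp\mathcal{G}_R(-d,s)>1$.
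There exist $c,C>0$, depending only on $R$, $s$, and $d$, such that the following hold for every $k\ge1$:
\begin{enumerate}
    \item every square matrix $T$ with $\|T\|,\|T^{-1}\|\le R$ and $(T-sI)^k=0$ satisfies
    \[\|(T+dI)^{-1}\|\le C\beta^k;\]
    \item there is a lower triangular $T\in\mathbb{R}^{k\times k}$, with all diagonal entries equal to $s$, such that
    \[\|T\|,\|T^{-1}\|\le R,\qquad \|(T+dI)^{-1}\|\ge c\beta^k;\]
    \item if $s=1$, the matrix in Item 2 can be chosen so that $\Sigma T\Sigma=T^{-1}$, where $\Sigma=\diag(1,-1,1,\dots)$.
\end{enumerate}
If $s=d=1$, then $\beta=\gamma(R)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:resolvent}.
\end{proof}

\subsection{From Damping to Triangular Involutions}

Lemma~\ref{lem:resolvent} does not apply directly to \eqref{eq:LD}, because neither $s_j$ nor $d_j$ is constant.
We remove this difficulty in two steps.
The first is a vertex argument of the kind familiar in robust control.

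\begin{lemma}\label{lem:vertex}
Let $J$ have full row rank and satisfy \eqref{eq:normalization}. Then
\[
    \sup_{\lambda\in[0,\infty]^k}\|J^{\oplus(\lambda)}\|\le\max_{\emptyset\ne S\subset\{1,\dots,p\}}\|(L_{SS})^{-1}\|,
\]
with equality if all tasks are scalar.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:vertex}.
\end{proof}

For the second step, fix $S$.
Let $\Sigma$ be diagonal, with entries $1$ on $S$ and $-1$ on its complement $S^c$, and define
\begin{equation}\label{eq:T}
    T=L\Sigma L^{-1}\Sigma,\qquad W=\tfrac12(L\Sigma+\Sigma L).
\end{equation}
Up to a simultaneous permutation of rows and columns, $W=\diag(L_{SS},-L_{S^cS^c})$.
Since $T+I=2WL^{-1}\Sigma$, we obtain
\begin{equation}\label{eq:key}
    \frac{2\|(T+I)^{-1}\|}{\|L\|}\le\|W^{-1}\|\le2\|L^{-1}\|\,\|(T+I)^{-1}\|.
\end{equation}
The matrix $T$ has unit diagonal, whatever the diagonal of $L$ is, and $\|T\|,\|T^{-1}\|\le\cond(L)$.
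The next lemma reverses this construction with the same bound.
It combines the Cholesky factorization with the standard polar decomposition of an involution (see, e.g., \cite{CPR}).

\begin{lemma}\label{lem:involution}
Let $T$ be lower triangular with unit diagonal, and let $\Sigma$ be diagonal with entries $\pm1$.
Suppose that $\Sigma T\Sigma=T^{-1}$ and $\|T\|\le\chi$.
Then $T=L\Sigma L^{-1}\Sigma$ for a lower triangular $L$ with positive diagonal and singular values in $[\chi^{-1/2},\chi^{1/2}]$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:involution}.
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
For every $\chi>1$, there exist $c_\chi,C_\chi>0$ such that, for all $k\ge1$, all task dimensions $p_1,\dots,p_k\ge1$, and all $m\ge p$,
\[
    c_\chi\gamma(\chi)^k\le\mathcal{A}(\chi)\le C_\chi\gamma(\chi)^k,\qquad
    c_\chi\gamma(\chi)^k\le\mathcal{E}(\chi)\le C_\chi\gamma(\chi)^k.
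\]
The same bounds hold if the damping terms are restricted to $(0,\infty)$.
\end{theorem}

\begin{proof}
Let $c$ and $C$ be the constants of Lemma~\ref{lem:resolvent} for $R=\chi$ and $s=d=1$.

We begin with the upper bound on $\mathcal{A}$.
Let $\cond(J)\le\chi$, assume \eqref{eq:normalization}, fix a nonempty $S$, and define $T$ by \eqref{eq:T}.
Each $L_{ii}$ is diagonal and hence commutes with the corresponding block of $\Sigma$.
Thus $T$ is block lower triangular, and its $k$ diagonal blocks are identity matrices.
It follows that $(T-I)^k=0$, regardless of the task dimensions.
Item 1 of Lemma~\ref{lem:resolvent} and \eqref{eq:key} give
\[
    \|(L_{SS})^{-1}\|\le\|W^{-1}\|\le2C\gamma(\chi)^k\|J^+\|.
\]
By Lemma~\ref{lem:vertex}, $\mathcal{A}(\chi)\le2C\gamma(\chi)^k$.

For the lower bound, first let $p_i=1$ and $m=k$.
Take $T$ and $\Sigma$ from Items 2 and 3 of Lemma~\ref{lem:resolvent}, and take $L$ from Lemma~\ref{lem:involution}.
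Set $J=L$, so that $Q=I$ and $\|J\|,\|J^+\|\le\sqrt\chi$.
Since $\|W^{-1}\|$ is the norm of the inverse of a principal submatrix of $L$, Lemma~\ref{lem:vertex} and \eqref{eq:key} yield
\[
    \sup_\lambda\frac{\|J^{\oplus(\lambda)}\|}{\|J^+\|}\ge\frac{\|W^{-1}\|}{\sqrt\chi}\ge\frac{2c}{\chi}\gamma(\chi)^k.
\]
For general dimensions, use $\diag(L,I_{p-k})$.
Permute its rows and columns simultaneously so that task $i$ consists of row $i$ of $L$ and $p_i-1$ of the added rows, and append $m-p$ zero columns.
The singular values remain in $[\chi^{-1/2},\chi^{1/2}]$.
The added rows decouple in \eqref{eq:closed}, so the same lower bound holds.

The identities $E=I-JJ^{\oplus(\lambda)}$ and $J^{\oplus(\lambda)}=J^+(I-E)$ give $\mathcal{E}\le1+\chi\mathcal{A}$ and $\mathcal{A}\le1+\mathcal{E}$.
The choices $\lambda=0$ and $\lambda=(\infty,\dots,\infty)$ show that $\mathcal{A},\mathcal{E}\ge1$.
Hence $\mathcal{A}/2\le\mathcal{E}\le(1+\chi)\mathcal{A}$.
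Finally, \eqref{eq:closed} is continuous in $\lambda\in[0,\infty]^k$ for fixed $J$, which proves the last assertion.
\end{proof}

\subsection{Common Damping and Damping Schedules}

The lower bound above damps some tasks heavily and others lightly.
We now show that equal damping does not prevent exponential growth.

\begin{theorem}\label{thm:common}
Let $0<a<b$ and $\lambda_1=\cdots=\lambda_k=\mu\in(0,\infty)$.
Consider full row rank matrices $J$ with singular values in $[a,b]$.
\begin{enumerate}
    \item If $\mu<a$, then $\|J^{\oplus(\lambda)}\|\le a/(a^2-\mu^2)$. If $\mu>b$, then $\|J^{\oplus(\lambda)}\|\le b/(\mu^2-b^2)$.
    \item If $a<\mu<b$, let $R=\min\{b/\mu,\mu/a\}$.
    For every $k$, there is such a $J$ with $k$ scalar tasks and $L_{11}=\cdots=L_{kk}=\mu$ for which
    \[\mu\|J^{\oplus(\lambda)}\|=\|E\|\ge c\,\gamma(R)^k,\]
    where $c>0$ depends only on $R$.
\end{enumerate}
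\end{theorem}

\begin{proof}
By \eqref{eq:normalization}, we have $\mu^2/b\le d_j\le\mu^2/a$.
The smallest singular value of $L+D$ is therefore at least $a-\mu^2/a$ and at least $\mu^2/b-b$, which gives Item 1.
For Item 2, take $T$ from Item 2 of Lemma~\ref{lem:resolvent} with $s=d=1$, and let $J=\mu T$.
Then $D=\mu I$ and $\mu J^{\oplus(\lambda)}=E=(T+I)^{-1}$.
\end{proof}

The range $a<\mu<b$ is the one in which damping is meant to suppress weak directions while retaining strong ones.
In practice, each $\lambda_i$ is often scheduled according to the distance of $L_{ii}$ from singularity, in the spirit of \cite{Nakamura1986} and \cite[Remark 3.4]{ALP}.
The lower bound extends to such rules.

\begin{corollary}\label{cor:schedule}
For scalar tasks, let $\lambda_i=\Lambda(L_{ii})$ with a continuous $\Lambda:(0,\infty)\to[0,\infty)$.
Assume that the single-task gain $s/(s^2+\Lambda(s)^2)$ is bounded as $s\downarrow0$ and that $\Lambda(s)\le s$ for at least one $s$.
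Then, for all $\chi>1$ and $k\ge1$, there is an invertible $J\in\mathbb{R}^{k\times k}$ with $\cond(J)\le\chi$ and
\[
    \|J^{\oplus(\lambda)}\|\ge c\,\gamma(\sqrt\chi)^k\|J^+\|,
\]
where $c>0$ depends only on $\chi$.
\end{corollary}

\begin{proof}
If $\Lambda(s)\le s$, the single-task gain is at least $1/(2s)$.
Thus $\Lambda(s)>s$ for all small $s$, and continuity gives $\mu>0$ with $\Lambda(\mu)=\mu$.
Apply Item 2 of Theorem~\ref{thm:common} with $a=\mu/\sqrt\chi$ and $b=\mu\sqrt\chi$.
For the resulting $J$, the schedule selects $\lambda_i=\mu$ at every level, and $\|J^+\|\le\sqrt\chi/\mu$.
\end{proof}

\begin{remark}\label{rem:common}
For $\chi>(1+\sqrt2)^2$, choose $s=1+\sqrt2$ and $h=(\sqrt\chi-s)/(2\sqrt2)$ in Subsection~\ref{subsec:example}.
Then $\cond(J)\le\chi$, and the base in \eqref{eq:example} is $(\sqrt\chi-1-\sqrt2)/4$.
As $\chi\to\infty$, two-dimensional tasks with one common damping constant thus attain half of the optimal base $\gamma(\chi)\sim\sqrt\chi/2$.
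\end{remark}

\section{Consequences for Prioritized Output Tracking Control}
\label{sec:tracking}

A large residual at a fixed state need not imply that feedback fails, so we now examine the closed loop.
Let the reference satisfy $\dot\xi^\star=A\xi^\star+B\kappa^\star$, and let $\tilde\xi=\xi-\xi^\star$.
The tracking law of \cite{ALP} is $v=-K\tilde\xi+\kappa^\star$ with $K=\diag(K_1,\dots,K_k)$.
Together with the canonical linearizer, it gives
\begin{equation}\label{eq:error}
    \dot{\tilde\xi}=A\tilde\xi-B(I-E)K\tilde\xi+BE(\kappa-\kappa^\star).
\end{equation}
We replace the smallness of the whole matrix $E$ by a condition on each level separately.

\begin{assumption}\label{asm:level}
For given $\chi>1$ and $\delta\in(0,1)$, at every state $J$ has full row rank, $\cond(J)\le\chi$, the damping terms are finite, and
\[
    \|E_{ii}\|=\frac{\lambda_i^2}{\sigma_{\min}^2(L_{ii})+\lambda_i^2}\le\delta\qquad(1\le i\le k).
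\]
\end{assumption}

\subsection{Lyapunov Analysis Independent of the Number of Tasks}

\begin{lemma}\label{lem:sector}
Let Assumption~\ref{asm:level} hold with $\delta<1/(\chi+1)$, and put $q=\chi\delta/(1-\delta)<1$. Then
\[
    \|E\|\le\frac{q}{1-q},\qquad I-\frac{E+E^T}{2}\ge\frac{1}{1+q}I.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sector}.
\end{proof}

Under this lemma, the passivity argument of \cite[\S4.1]{ALP} can be applied to all tasks at once.
Let $\varsigma=1/(1+q)$, and suppose that $K$, $X=X^T>0$, and $\vartheta>0$ satisfy
\begin{equation}\label{eq:KYP}
    X(A-\varsigma BK)+(A-\varsigma BK)^TX\le-2\vartheta X,\qquad XB=K^T.
\end{equation}
Such data are obtained by applying \cite[Lemma 4.4]{ALP} and the Kalman--Yakubovich--Popov lemma to each chain of integrators.
For $V=(\tilde\xi^TX\tilde\xi)^{1/2}$, equations \eqref{eq:error} and \eqref{eq:KYP} give
\[
    \frac12\frac{d}{dt}V^2\le-\vartheta V^2-(K\tilde\xi)^T(I-E-\varsigma I)K\tilde\xi+\tilde\xi^TXBE(\kappa-\kappa^\star).
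\]
By Lemma~\ref{lem:sector} and $\|B\|=1$, it follows that, wherever $V>0$,
\begin{equation}\label{eq:Vdot}
    \dot V\le-\vartheta V+\|X\|^{1/2}\frac{q}{1-q}\|\kappa-\kappa^\star\|.
\end{equation}

\subsection{Sharp Threshold}

The bound $1/(\chi+1)$ cannot be increased, even without internal dynamics.
To state this precisely, consider
\begin{equation}\label{eq:plant}
    \dot y=\kappa(y)+J(y)u,\qquad\|\kappa(y)\|\le\|y\|\quad(y\in\mathbb{R}^p),
\end{equation}
with smooth $\kappa$ and $J$, continuous damping functions, and zero reference.
The controller is then $u=J^{\oplus(\lambda)}(-Ky-\kappa)$.

\begin{theorem}\label{thm:threshold}
Let $\chi>1$ and $0<\delta<1$.
\begin{itemize}
    \item[(a)] Suppose that $\delta<1/(\chi+1)$. Let $q=\chi\delta/(1-\delta)$ and $K=gI$ with $g>q(1+q)/(1-q)$.
    For any number of tasks and any plant \eqref{eq:plant} and damping satisfying Assumption~\ref{asm:level}, every closed-loop solution obeys
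    \[
        \|y(t)\|\le e^{-\omega t}\|y(0)\|,\qquad\omega=\frac{g}{1+q}-\frac{q}{1-q}>0.
    \]
    \item[(b)] Suppose that $\delta>1/(\chi+1)$.
    There exist $c_0>0$ and $\beta>1$, depending only on $\chi$ and $\delta$, with the following property.
    For every $k$, there is a linear plant \eqref{eq:plant} with $k$ scalar tasks that satisfies Assumption~\ref{asm:level} with $\lambda_1=\cdots=\lambda_k=1$ and for which all gains
    \begin{equation}\label{eq:gains}
        0<K_i\le c_0\beta^k/k^2\qquad(1\le i\le k)
    \end{equation}
    leave the closed loop unstable.
    For each such choice of gains, $y_1(t)$ is unbounded along some solutions with arbitrarily small initial values.
    If $\delta\ge1/2$, one can take $\beta=\gamma(\sqrt\chi)$.
\end{itemize}
\end{theorem}

\begin{proof}
For (a), we have $A=0$ and $B=I$, so \eqref{eq:KYP} holds with $X=gI$ and $\vartheta=\varsigma g$.
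Then $V=\sqrt g\,\|y\|$, and \eqref{eq:Vdot} gives $\dot V\le-\omega V$.

For (b), put
\[
    R=\sqrt\chi,\qquad\delta'=\min\{\delta,1/2\},\qquad s=\sqrt{(1-\delta')/\delta'},\qquad d=1/s.
\]
Since $\delta'>1/(\chi+1)$, both $s$ and $d$ lie in $(1/R,R)$.
Take $T$, $c$, and $\beta$ from Item 2 of Lemma~\ref{lem:resolvent}, and let $c_0=cd$.
If $\delta\ge1/2$, then $s=d=1$ and $\beta=\gamma(\sqrt\chi)$.

Some entry $(i,j)$ of $d(T+dI)^{-1}$, with $i\ge j$, has modulus at least $c_0\beta^k/k$.
We move it to the first column.
Let $T'$ be the principal submatrix of $T$ on $\{j,\dots,k\}$, and set $J=\diag(T',sI_{j-1})$.
By triangularity, the inverses of $T'$ and $T'+dI$ are the corresponding submatrices of $T^{-1}$ and $(T+dI)^{-1}$.
Thus $\|J\|,\|J^{-1}\|\le R$.
With $\lambda_1=\cdots=\lambda_k=1$, equation \eqref{eq:LD} gives $E=d(J+dI)^{-1}$.
All diagonal entries of $E$ equal $\delta'$, so Assumption~\ref{asm:level} holds.
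Moreover, $|E_{l1}|\ge c_0\beta^k/k$ for $l=i-j+1$.

Let $e_1,\dots,e_k$ be the standard basis, and choose the drift
\[
    \kappa(y)=Fy,\qquad F=\mathrm{sign}(E_{l1})\,e_1e_l^T.
\]
It has $\|F\|=1$ and does not depend on the gains.
The closed-loop matrix is $EF-(I-E)K$, whose trace is
\[
    |E_{l1}|-(1-\delta')(K_1+\cdots+K_k).
\]
Under \eqref{eq:gains}, this is positive.
Hence there is an eigenvalue $\zeta$ with $\mathrm{Re}\,\zeta>0$; let $z\in\mathbb{C}^k$ be an eigenvector.

If $z_l=0$, then $Fz=0$, so $\zeta$ is an eigenvalue of $-(I-E)K$.
This is impossible, since that matrix is triangular with negative diagonal.
Thus $z_l\ne0$.
The first row of the eigenvalue equation is
\[
    \big(\zeta+(1-\delta')K_1\big)z_1=\mathrm{sign}(E_{l1})\,\delta'z_l,
\]
so $z_1\ne0$.
Either the real or the imaginary part of $e^{\zeta t}z$ is therefore a real solution with unbounded first component, and it can be scaled arbitrarily.
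\end{proof}

\begin{remark}
The plants in (b) are known exactly to the controller and have no singular points.
Without damping, any positive gains stabilize them.
With damping, they satisfy \cite[Assumptions 4.1, 4.2, and 4.5]{ALP} with $i_0=k$ and $\varsigma_i=1-\delta'\ge1/2$.
Consequently, the smallness conditions on the residual in \cite[Assumption 4.6 and Theorem 4.14]{ALP} cannot be replaced by Assumption~\ref{asm:level} with any $\delta>1/(\chi+1)$, even if the feedback gains grow polynomially with $k$.
\end{remark}

\section{Prioritized Linearization Without Amplification}
\label{sec:remedy}

It remains to ask whether priority itself is responsible for these lower bounds.
The general approach of \cite{ALP} selects $u_i$ in the range of $P_i$ by minimizing an objective $\pi_i(x,v_i,u_{1:i-1}+u_i)$.
The objectives are \emph{strongly proper} \cite[Definition 3.5]{ALP} if each $\pi_i$ depends on $u$ only through $P_{1:i}u$, the successive minimizers are unique, and $v_i\mapsto u_i$ is one-to-one on the range of $L_{ii}$.
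The search for better objectives was proposed in \cite[Remark 3.10]{ALP}.

We interpolate between exact recursion and independent damped inversion, much as solutions are blended during task transitions \cite{AnLee2015}.
In this section, $J$ may have any rank.
Fix $\mu>0$ and a smooth nondecreasing function $\varphi$ with $\varphi=0$ on $[0,1]$ and $\varphi=1$ on $[2,\infty)$.
Let $\sigma_i$ be the square root of the smallest eigenvalue of $J_{1:i}J_{1:i}^T$.
With $\varphi_i=\varphi(\sigma_i/\mu)$ and $w=v-\kappa$, define $u=u_1+\cdots+u_k$ by
\begin{equation}\label{eq:blend}
    u_i=\varphi_iP_iJ_{1:i}^+w_{1:i}+(1-\varphi_i)Q_i^TL_{ii}^{+(\mu)}w_i.
\end{equation}

\begin{theorem}\label{thm:remedy}
The input \eqref{eq:blend} is the prioritized linearizer of a strongly proper objective function.
For every $k$ and $J$, it has the following properties:
\begin{enumerate}
    \item $\|u\|\le\|w\|/\mu$, and also $\|u\|\le\|J^+\|\|w\|$ if $J$ has full row rank;
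    \item if $\sigma_i\ge2\mu$, then the first $i$ tasks are linearized exactly, that is, $J_{1:i}u=w_{1:i}$;
    \item the $i$-th diagonal block of its residual matrix is $1-\varphi_i$ times that of the canonical linearizer with common damping $\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
By eigenvalue interlacing, $\sigma_i$ and $\varphi_i$ are nonincreasing in $i$.
If $\sigma_i>0$, then $J_{1:i}^+=Q_{1:i}^TL_{1:i,1:i}^{-1}$, and triangularity gives $P_jJ_{1:i}^+w_{1:i}=P_jJ_{1:j}^+w_{1:j}$ for $j\le i$.
With $\varphi_0=1$ and $\varphi_{k+1}=0$, we can therefore write $u$ as the convex combination
\[
    u=\sum_{i=0}^k(\varphi_i-\varphi_{i+1})u^{(i)},\qquad
    u^{(i)}=J_{1:i}^+w_{1:i}+\sum_{j>i}Q_j^TL_{jj}^{+(\mu)}w_j,
\]
where the first term of $u^{(0)}$ is zero.
The terms of each $u^{(i)}$ are mutually orthogonal and depend on disjoint blocks of $w$.
If $i\ge1$ has positive weight, then $\|J_{1:i}^+\|=1/\sigma_i<1/\mu$, and we always have $\|L_{jj}^{+(\mu)}\|\le1/(2\mu)$.
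If $J$ has full row rank, then $1/\sigma_i\le\|J^+\|$ and $\|L_{jj}^{+(\mu)}\|\le\|L_{jj}^{-1}\|\le\|J^+\|$.
This proves Item 1.

If $\sigma_i\ge2\mu$, then $u_{1:i}=J_{1:i}^+w_{1:i}$.
Since $J_{1:i}u_j=0$ for $j>i$, Item 2 follows.

The coefficient of $w_i$ in \eqref{eq:blend} is $Y_i=Q_i^TL_{ii}^T\Gamma_{ii}$, where
\[
    \Gamma_{ii}=\varphi_i(L_{ii}L_{ii}^T)^++(1-\varphi_i)(L_{ii}L_{ii}^T+\mu^2I)^{-1}.
\]
Since $L_{ii}$ is invertible whenever $\varphi_i>0$, we have $I-J_iY_i=(1-\varphi_i)(I-L_{ii}L_{ii}^{+(\mu)})$, which is Item 3.

It remains to construct the objectives.
If $\varphi_i=0$, then $u_i=Y_iw_i$.
If $\varphi_i>0$, the map $w_{1:i-1}\mapsto Q_{1:i-1}u$ is block triangular with invertible diagonal blocks $L_{jj}^T\Gamma_{jj}$.
Thus $w_{1:i-1}$ is a linear function of $u_{1:i-1}$.
In both cases, $u_i=Y_iw_i+Z_iu_{1:i-1}$ for a matrix $Z_i(x)$.
The objectives
\[
    \pi_i(x,v_i,u)=\|P_iu-Y_i(v_i-\kappa_i)-Z_iP_{1:i-1}u\|^2
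\]
have the required dependence, and their unique successive minimizers are \eqref{eq:blend}.
Finally, $J_iY_i=L_{ii}L_{ii}^T\Gamma_{ii}$ is positive definite on the range of $L_{ii}$, so $Y_i$ is one-to-one there.
\end{proof}

\begin{remark}
The uniform bound has a cost: a task with $\varphi_i=0$ no longer compensates for the inputs of higher-priority tasks.
Unlike the schedules in Corollary~\ref{cor:schedule}, the rule \eqref{eq:blend} also uses the conditioning of the whole leading stack $J_{1:i}$.
\end{remark}

\section{Conclusion}

We showed that, for full row rank input gain matrices with condition number at most $\chi>1$, damping amplifies the canonical prioritized linearizer by a factor of exact order $\gamma(\chi)^k$ in the worst case.
For the plants \eqref{eq:plant}, the per-level residual $1/(\chi+1)$ separates stabilization with a gain independent of $k$ from an exponential gain requirement.
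The general framework of \cite{ALP} nevertheless contains linearizers without amplification.

Several questions remain open:
1) the exact base for a common damping constant, for which Theorems~\ref{thm:main} and~\ref{thm:common} and Remark~\ref{rem:common} give only upper and lower bounds;
2) the closed-loop behavior at $\delta=1/(\chi+1)$; and
3) the size of the amplification for the input gain matrices of particular mechanisms, which our worst-case constructions do not determine.

\appendix

\section{Proof of Lemma \ref{lem:resolvent}}
\label{app:resolvent}

\emph{An auxiliary function.}
The function $-k\mathcal{G}_R(z,s)-k\log|z-s|$ is harmonic in $\mathbb{A}_R$ and, by Schwarz reflection, in a slightly larger annulus.
Like every harmonic function on an annulus, it has the form $\mathrm{Re}\,\psi(z)+a\log|z|$ with $\psi$ analytic and $a\in\mathbb{R}$.
Define $\Phi(z)=(z-s)^kz^{\lceil a\rceil}e^{\psi(z)}$.
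Its only zero is $s$, of order $k$, and
\[
    |\Phi(z)|=|z|^{\lceil a\rceil-a}e^{-k\mathcal{G}_R(z,s)}.
\]
Consequently,
\begin{equation}\label{eq:Phi}
    R^{-1}\le|\Phi|\le R\ \text{ on }\partial\mathbb{A}_R,\qquad
    R^{-1}\beta^{-k}\le|\Phi(-d)|\le R\beta^{-k}.
\end{equation}

\emph{Item 1.}
The function $f(z)=\big(1-\Phi(z)/\Phi(-d)\big)/(z+d)$ is analytic near the closed annulus.
Since $(T-sI)^k=0$, we have $\Phi(T)=0$ and hence $f(T)=(T+dI)^{-1}$.
The maximum principle, \eqref{eq:CG}, and \eqref{eq:Phi} give
\[
    \|(T+dI)^{-1}\|\le\frac{(1+\sqrt2)(1+R^2\beta^k)}{\min\{R-d,\,d-1/R\}}\le C\beta^k.
\]

\emph{Item 2.}
For $f=\sum_{n\in\mathbb{Z}}f_nz^n$ analytic in $\mathbb{A}_R$, put $\nu_n=R^{2n}+R^{-2n}$ and
\begin{equation}\label{eq:Hardy}
    \|f\|_H^2=\sum_{n\in\mathbb{Z}}\nu_n|f_n|^2
    =\lim_{r\uparrow R}\frac1{2\pi}\int_0^{2\pi}\big(|f(re^{\mathrm{i}\theta})|^2+|f(r^{-1}e^{\mathrm{i}\theta})|^2\big)\,d\theta.
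\end{equation}
The second equality follows from Parseval's identity and monotone convergence.
By the Cauchy--Schwarz inequality, evaluation of $f$ or of any derivative at a point of $\mathbb{A}_R$ is continuous in this norm.
In particular,
\begin{equation}\label{eq:evaluation}
    |f(-d)|\le M\|f\|_H,\qquad M^2=\sum_{n\in\mathbb{Z}}d^{2n}/\nu_n<\infty.
\end{equation}

Let $H$ be the real Hilbert space of such functions with real coefficients and finite norm.
Since $R^{-2}\le\nu_{n+1}/\nu_n\le R^2$, multiplication by $z$ and by $1/z$ each have norm at most $R$.
Let $H_j$ consist of the functions in $H$ that vanish at $s$ to order at least $j$.
It is closed, has codimension $j$, and is invariant under both multiplications.
For $1\le j\le k$, choose a unit vector $b_j\in H_{j-1}$ orthogonal to $H_j$.
The classes of $b_1,\dots,b_k$ form an orthonormal basis of $H/H_k$.

Let $T$ be the matrix of multiplication by $z$ on $H/H_k$ in this basis.
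Then $\|T\|,\|T^{-1}\|\le R$.
Since $(z-s)b_j\in H_j$, the matrix $T$ is lower triangular with diagonal entries $s$.
Write $\Upsilon=\|(T+dI)^{-1}\|$, and note that $\Upsilon\ge1/(s+d)\ge1/(2R)$.

Let $f\in H$ be the representative of least norm of $(T+dI)^{-1}[1]$, where $[1]$ is the class of the constant function.
Since $\|1\|_H=\sqrt2$, we have $\|f\|_H\le\sqrt2\,\Upsilon$.
The function $f_*=1-(z+d)f$ belongs to $H_k$ and satisfies
\[
    f_*(-d)=1,\qquad\|f_*\|_H\le\sqrt2\,(1+2R\Upsilon)\le4\sqrt2\,R\Upsilon.
\]
Thus $f_*/\Phi$ is analytic in $\mathbb{A}_R$.
By \eqref{eq:Phi} and \eqref{eq:Hardy}, $\|f_*/\Phi\|_H\le R\|f_*\|_H$.
Applying \eqref{eq:evaluation} to $f_*/\Phi$ gives
\[
    \frac{\beta^k}{R}\le\frac{1}{|\Phi(-d)|}\le MR\|f_*\|_H\le4\sqrt2\,MR^2\Upsilon.
\]
This proves Item 2 with $c=(4\sqrt2\,MR^3)^{-1}$.

\emph{Item 3.}
Let $s=1$.
The map $f(z)\mapsto f(1/z)$ is an isometric involution of $H$ that preserves every $H_j$.
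Its matrix on $H/H_k$ is orthogonal and lower triangular, and hence diagonal.
Since $1/z-1=-(z-1)+O((z-1)^2)$, the $j$-th diagonal entry is $(-1)^{j-1}$.
This matrix is therefore $\Sigma$.
The involution conjugates multiplication by $z$ to multiplication by $1/z$, so $\Sigma T\Sigma=T^{-1}$.

\emph{The value of $\beta$.}
We verify the classical product formula for the Green function.
Put $\tau=R^{-2}$ and
\[
    \Psi(z)=\frac{(1-z)(1-1/z)}{R}\prod_{n=1}^\infty\left(\frac{(1-\tau^{2n}z)(1-\tau^{2n}/z)}{(1-\tau^{2n-1}z)(1-\tau^{2n-1}/z)}\right)^2.
\]
This function is analytic for $\tau<|z|<1/\tau$, and its only zero there is a double zero at $1$.
For $|z|=R$, let $a_j=|1-\tau^jz|$.
Since $1/z=\tau\bar z$ on this circle, we have $|1-\tau^j/z|=a_{j+1}$, and the product telescopes:
\[
    |\Psi(z)|=\frac{a_0a_1}{R}\cdot\frac1{a_1^2}=\frac{|1-z|}{R\,|1-1/z|}=1.
\]
The symmetry $\Psi(1/z)=\Psi(z)$ gives $|\Psi|=1$ on the inner circle as well.
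Therefore $\mathcal{G}_R(z,1)=-\frac12\log|\Psi(z)|$.
For $s=d=1$, we obtain $\beta=\Psi(-1)^{-1/2}=\gamma(R)$.
Positivity of the Green function also proves the inequality in \eqref{eq:gamma}.

\section{Proof of Lemma \ref{lem:vertex}}
\label{app:vertex}

For $t\in\prod_j[0,1/s_j]$ and $\Theta=\diag(t)$, let
\[
    Z(t)=\Theta(I+L_{\rm L}\Theta)^{-1}=\sum_{n=0}^{p-1}\Theta(-L_{\rm L}\Theta)^n.
\]
Since $L_{\rm L}$ is strictly lower triangular, each entry of $Z(t)$ is a linear combination of monomials $t_{j_0}\cdots t_{j_n}$ with $j_0>\cdots>j_n$.
Thus $Z$ is affine in each $t_j$ separately.
By convexity of the norm, we can move the coordinates to endpoints one at a time without decreasing $\|Z(t)\|$.

At the vertex with $t_j=1/s_j$ on $S$ and $t_j=0$ elsewhere, $Z(t)$ vanishes outside $S\times S$.
On $S\times S$, it equals $\big((\Theta_{SS})^{-1}+(L_{\rm L})_{SS}\big)^{-1}=(L_{SS})^{-1}$.
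The inequality follows because $Q^T$ is an isometry.
For scalar tasks, this vertex is attained by taking $\lambda_j=0$ on $S$ and $\lambda_j=\infty$ elsewhere.

\section{Proof of Lemma \ref{lem:involution}}
\label{app:involution}

The matrix $U=T\Sigma$ is lower triangular with diagonal $\Sigma$, and it satisfies $U^2=I$ and $\|U\|\le\chi$.
Hence $P=(U^TU)^{1/2}$ has eigenvalues in $[1/\chi,\chi]$, and
\[
    UP^2U^{-1}=UU^T=P^{-2}.
\]
Apply a polynomial that agrees with the square root on the spectra of $P^2$ and $P^{-2}$.
This gives $UPU^{-1}=P^{-1}$.
Since $U^{-1}=U$, we have $PU=UP^{-1}$, and thus $U^TPU=P^2P^{-1}=P$.

Let $P^{-1}=LL^T$ be the Cholesky factorization.
Then $L$ is lower triangular with positive diagonal, and its singular values lie in $[\chi^{-1/2},\chi^{1/2}]$.
Moreover,
\[
    (L^{-1}UL)^T(L^{-1}UL)=L^TU^TPUL=L^TPL=I.
\]
So $L^{-1}UL$ is orthogonal and lower triangular, and hence diagonal.
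Its diagonal is that of $U$.
Therefore $L^{-1}UL=\Sigma$ and $T=U\Sigma=L\Sigma L^{-1}\Sigma$.

\section{Proof of Lemma \ref{lem:sector}}
\label{app:sector}

We use the coordinates of Subsection~\ref{subsec:diagonal}.
From $d_j/(s_j+d_j)\le\delta$, we get $\|D\|\le\|J\|\delta/(1-\delta)$, and hence $\|DL^{-1}\|\le q$.
By \eqref{eq:LD},
\[
    I-E=(I+DL^{-1})^{-1},\qquad E=DL^{-1}(I+DL^{-1})^{-1},
\]
which gives the first bound.

For the second, let $w\in\mathbb{R}^p$ and $z=(I-E)w$.
Then $\|w-z\|\le q\|z\|$ and $\|w\|\le(1+q)\|z\|$.
Squaring the former and using the latter yields
\[
    2w^Tz\ge\|w\|^2+(1-q^2)\|z\|^2\ge\frac{2}{1+q}\|w\|^2.
\]

\end{document}
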